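# A Short Proof of the Complexity Certificate for the Dual Fast Gradient Method in Constrained MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**—Richter, Morari and Jones bounded the number of fast gradient iterations needed to solve the dual of a parametric program with a strongly convex quadratic objective, a compact convex set constraint and full-rank equality constraints. Their bound presumes that multipliers exist and that inner problems are solved exactly. We give a short, self-contained proof of this certificate. The optimality condition of the inner problem yields one two-sided estimate. From it follow the differentiability of the dual function, the Lipschitz constant of its gradient and, with Nesterov's classical potential, the iteration bound. The constant is tight if some inner minimizer is an interior point. If the multiplier sets are bounded and the right hand side is affine in the parameter, the same optimality condition bounds the multipliers uniformly. For objectives without a linear term, the resulting bound is a quarter of the original one.

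## I. INTRODUCTION

A model predictive controller solves an optimization problem in every sampling period, and the data of this problem change with the measured state. To guarantee that the controller meets its deadline, one needs an iteration count that suffices for all admissible states and can be computed offline.

For linear MPC with input and state constraints, Richter, Morari and Jones [1] obtained such a count by dualizing the state equations and maximizing the dual function with the fast gradient method. Their certificate consists of an iteration bound, a tight step-size rule and a computable bound on the Lagrange multipliers. Each part has its own supporting theory. The present paper shows that very little of this theory is needed.

### Problem Setup and Notation

As in [1], we consider

$$f^*(y)\triangleq\min_{z\in\mathbb K}\ f(z)=\tfrac12z^THz+g^Tz\quad\text{s.t.}\quad Az=b(y).\tag{1}$$

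Here $\mathbb K\subset\mathbb R^n$ is nonempty, compact and convex, $A\in\mathbb R^{m\times n}$, and $y$ ranges over a nonempty compact set $\mathbb Y\subset\mathbb R^p$. Norms are Euclidean or spectral. We write $\mathbb B[c;r]$ for the closed ball with center $c$ and radius $r$, and $\sigma_{\mathbb K}(x)\triangleq\max_{z\in\mathbb K}x^Tz$ for the support function.

### Contribution and Outline

The main result of [1] is spread over several statements, and we prove all of them. Let $H$ be positive definite, let $A$ have full row rank, and suppose that multipliers exist and inner problems are solved exactly.

- Theorem 1 gives the iteration bound [1, Thm. 3].
- Theorem 2 shows that $L^*=\|AH^{-1/2}\|^2$ is the best constant obtainable by a linear change of variables, and that it is tight if some inner minimizer is interior [1, Thms. 4 and 5].
- Theorem 3 bounds the multipliers if they form bounded sets and $b$ is affine [1, Thms. 6 and 7].
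- Theorem 4 makes this bound computable for polytopic sets, given interior feasible points [1, Thm. 8, Cors. 1 and 2].

The simplification comes from reversing the usual order of the argument. Usually one proves that the dual function is differentiable, then that its gradient is Lipschitz continuous, and then that a quadratic estimate holds. We obtain the estimate first, by adding two Lagrangian gaps, and read off the other two properties. The multiplier bound follows by inserting one test point into the optimality condition. The polytopic bound follows by looking at a slice of the polytope instead of its projection.

Beyond linear algebra and elementary calculus, the only outside result used is the supporting hyperplane theorem, and it is used once. The telescoping step in Theorem 1 is classical, and we do not claim to have shortened it. The gain lies in the rest of the proof.

Section II recalls the dual problem and compares existing proofs. Section III lists the assumptions, Section IV contains the proof, and Section V specializes the result to MPC.

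## II. THE DUAL PROBLEM AND RELATED WORK

For fixed $y$, which we often drop from the notation, define the Lagrangian and the dual function by

$$\ell(z,\lambda)\triangleq f(z)+\lambda^T(Az-b),\qquad d(\lambda)\triangleq\min_{z\in\mathbb K}\ell(z,\lambda).\tag{2}$$

The minimization in (2) is the *inner problem*. For positive definite $H$ it has a unique solution $z(\lambda)$, which does not depend on $y$. We denote its residual by

$$s(\lambda)\triangleq Az(\lambda)-b .$$

The dual problem is to find $d^*\triangleq\sup_\lambda d(\lambda)$. Its solutions, the *multipliers*, form the set $\Lambda^*(y)$.

The proof in [1] imports five results: Danskin's theorem for the identity $\nabla d=s$, the Lipschitz estimate of [3, Thm. 1], the estimate-sequence analysis of [4, §2.2], a multiplier bound of Devolder, Glineur and Nesterov [5], and Černikov's projection lemma. The constant $L^*$ is found by optimizing over changes of variables, and it reappears in the journal paper [2]. It can also be obtained by applying [3, Thm. 1] in the norm induced by $H$.

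The closest later work on the step size is by Giselsson [6], who proves a more general, matrix-valued quadratic estimate and its tightness. His proof combines Danskin's theorem, monotonicity of the subdifferential, a Lipschitz estimate for $z(\lambda)$, and the equivalence between a monotonicity condition and the quadratic estimate. Lemma 1 below replaces these four steps for problem (1). Our tightness argument uses the same local formula for $z(\lambda)$ as [1] and [6, Prop. 13].

Necoara and Patrascu [7, Sec. 2] use quadratic growth of the Lagrangian to recover primal solutions, but take the smoothness of $d$ from Danskin's theorem and [3]. That growth implies smoothness is the familiar duality between strong convexity and smoothness [8], and a related argument is used for inexact oracles in [9]. The two inequalities of Lemma 1 are themselves known for smooth convex functions [4, Thm. 2.1.5], where they are derived from Lipschitz continuity.

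The potential in Theorem 1 is due to Nesterov [10]; see [11]–[13] for concise treatments. Berg Thomsen et al. [14] search systematically for convergence proofs with few inequalities. These analyses begin with a function that is already known to be smooth, and they do not address the multipliers. Our test point for the multiplier bound is the equality-constrained counterpart of the classical Slater-point argument (see, e.g., [15]), and the inequality it first produces is the one that [1] takes from [5].

The individual devices are thus standard. What we contribute is their arrangement into a proof of the whole certificate that avoids the intermediate results listed above.

## III. ASSUMPTIONS AND DEFINITIONS

The following two assumptions hold throughout.

*Assumption 1:* $H$ is symmetric positive definite and $A$ has full row rank.

*Assumption 2:* $\Lambda^*(y)$ is nonempty for every $y\in\mathbb Y$, and inner problems are solved exactly.

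Strong duality, which is assumed in [1], will be a consequence.

*Definition 1 (Lower Iteration Bound [1]):* Given $\epsilon>0$, an integer $i_{\min}$ is a lower iteration bound if the iterates satisfy $d^*-d(\lambda_i)\le\epsilon$ for all $i\ge i_{\min}$ and all $y\in\mathbb Y$.

The method is that of [1], indexed so that $\lambda_i$ is the iterate after $i$ steps.

**Algorithm 1** (Dual fast gradient method). Given $L>0$ and $\lambda_0$, set $\mu_0=\lambda_0$ and $\alpha_0=(\sqrt5-1)/2$. For $i=0,1,\dots$ compute

1. $\lambda_{i+1}=\mu_i+s(\mu_i)/L$,
2. $\alpha_{i+1}=\frac{\alpha_i}{2}\big(\sqrt{\alpha_i^2+4}-\alpha_i\big)$,
3. $\beta_i=\alpha_i(1-\alpha_i)/(\alpha_i^2+\alpha_{i+1})$,
4. $\mu_{i+1}=\lambda_{i+1}+\beta_i(\lambda_{i+1}-\lambda_i)$.

## IV. DERIVATION OF THE LOWER ITERATION BOUND

We start from two observations. First, $\ell(\cdot,\lambda)$ has a nonnegative derivative at $z(\lambda)$ along every segment into $\mathbb K$, that is,

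$$\big(Hz(\lambda)+g+A^T\lambda\big)^T\big(w-z(\lambda)\big)\ge0\qquad\forall w\in\mathbb K.\tag{3}$$

Second, substituting $x=H^{-1/2}\xi$ shows that $L^*\triangleq\|AH^{-1/2}\|^2>0$ is the least number $L$ such that

$$\|Ax\|^2\le L\,x^THx\qquad\forall x\in\mathbb R^n.\tag{4}$$

Now consider the gap that arises when $z(\mu)$ is used in the inner problem for $\lambda$:

$$G(\lambda,\mu)\triangleq\ell(z(\mu),\lambda)-d(\lambda)=d(\mu)+s(\mu)^T(\lambda-\mu)-d(\lambda).\tag{5}$$

*Lemma 1:* For $L\ge L^*$ and all $\lambda,\mu\in\mathbb R^m$,

$$\frac1{2L}\|s(\lambda)-s(\mu)\|^2\ \le\ G(\lambda,\mu)\ \le\ \frac L2\|\lambda-\mu\|^2.\tag{6}$$

Consequently $d$ is differentiable, $\nabla d=s$, and $L$ is a Lipschitz constant of $\nabla d$.

*Proof:* Put $x=z(\mu)-z(\lambda)$ and $\delta=\|Ax\|=\|s(\lambda)-s(\mu)\|$. Expand the quadratic $\ell(\cdot,\lambda)$ at $z(\lambda)$. The linear term is nonnegative by (3), so (4) gives

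$$G(\lambda,\mu)\ge\tfrac12x^THx\ge\frac{\delta^2}{2L}.$$

The same bound holds for $G(\mu,\lambda)$. By (5), the two gaps add up to $(s(\mu)-s(\lambda))^T(\lambda-\mu)$. Hence

$$G(\lambda,\mu)\le\delta\|\lambda-\mu\|-\frac{\delta^2}{2L}\le\frac L2\|\lambda-\mu\|^2,$$

which proves (6). By (5) and (6), $d$ differs from an affine function with slope $s(\mu)$ by $O(\|\lambda-\mu\|^2)$, so $\nabla d(\mu)=s(\mu)$. Comparing the two ends of (6) gives the Lipschitz constant. ∎

In particular, every multiplier satisfies

$$s(\lambda^*)=0.\tag{7}$$

Thus $z^*\triangleq z(\lambda^*)$ is feasible, and $f(z^*)=d^*\le\ell(w,\lambda^*)=f(w)$ for all feasible $w$. So $z^*$ solves (1) and strong duality holds.

*Remark 1:* Should $\nabla d$ have a Lipschitz constant $L<L^*$, the right inequality in (6) still holds for this $L$, because

$$G(\lambda,\mu)=\int_0^1\big(s(\mu)-s(\mu+\tau(\lambda-\mu))\big)^T(\lambda-\mu)\,d\tau .$$

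Neither step-size rule of [1] needs this remark.

*Theorem 1:* Run Algorithm 1 with $L\ge L^*$, or with any other positive Lipschitz constant $L$ of $\nabla d$. For every multiplier $\lambda^*$ and every $i\ge0$,

$$d^*-d(\lambda_i)\le\frac{4L\|\lambda_0-\lambda^*\|^2}{(i+2)^2}.\tag{8}$$

If $\lambda_0=0$ and $\Delta_d\triangleq\sup_{y\in\mathbb Y}\min_{\lambda^*\in\Lambda^*(y)}\|\lambda^*\|$ is finite, then

$$i_{\min}=\max\Big\{\Big\lceil2\sqrt{L/\epsilon}\;\Delta_d-2\Big\rceil,\,0\Big\}\tag{9}$$

is a lower iteration bound.

*Proof:* Let $\alpha_{-1}=1$ and $t_i=1/\alpha_i$. Line 2 and the choice of $\alpha_0$ give $\alpha_{i+1}(\alpha_{i+1}+\alpha_i^2)=\alpha_i^2$ for $i\ge-1$. For $i\ge0$ it follows that

$$t_i^2=t_{i-1}^2+t_i,\qquad\beta_i=\frac{t_i-1}{t_{i+1}}.$$

The first identity implies $t_i\ge t_{i-1}+\frac12$, so $t_{i-1}\ge(i+2)/2$.

Put $s_i=s(\mu_i)$ and $p_i=t_i\mu_i-(t_i-1)\lambda_i-\lambda^*$. Lines 4 and 1 give

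$$p_{i+1}=t_i\lambda_{i+1}-(t_i-1)\lambda_i-\lambda^*=p_i+t_is_i/L .$$

The function $\ell_i\triangleq\ell(z(\mu_i),\cdot)$ is affine with slope $s_i$, lies above $d$, and equals $d$ at $\mu_i$. We apply the right inequality of (6) to $(\lambda_{i+1},\mu_i)$ and then substitute $t_i^2\mu_i=t_{i-1}^2\lambda_i+t_i\lambda^*+t_ip_i$:

$$\begin{aligned}
t_i^2\,d(\lambda_{i+1})&\ge t_i^2\,\ell_i(\mu_i)+\frac{t_i^2}{2L}\|s_i\|^2\\
&=t_{i-1}^2\,\ell_i(\lambda_i)+t_i\,\ell_i(\lambda^*)+t_is_i^Tp_i+\frac{t_i^2}{2L}\|s_i\|^2\\
&\ge t_{i-1}^2\,d(\lambda_i)+t_i\,d^*+\frac L2\big(\|p_{i+1}\|^2-\|p_i\|^2\big).
\end{aligned}$$

Since $t_i=t_i^2-t_{i-1}^2$, this says that

$$E_i\triangleq t_{i-1}^2\big(d^*-d(\lambda_i)\big)+\frac L2\|p_i\|^2$$

does not increase. By (7) we have $d^*-d(\lambda_0)=G(\lambda_0,\lambda^*)$. Together with $p_0=\lambda_0-\lambda^*$ and (6), this gives $E_0\le L\|\lambda_0-\lambda^*\|^2$, and (8) follows. For (9), take a multiplier of least norm, which exists because $d$ is continuous and $\Lambda^*(y)$ is therefore closed. ∎

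It remains to examine the two quantities in (9), namely $L$ and $\Delta_d$.

### A. Tightness of the Lipschitz Constant

After a change of variables $z=P\xi$, the standard Lipschitz constant $\|A\|^2/\lambda_{\min}(H)$ becomes $L_P\triangleq\|AP\|^2/\lambda_{\min}(P^THP)$.

*Theorem 2:* (i) The minimum of $L_P$ over all invertible $P$ is $L^*$.

(ii) If $z(\bar\lambda)\in\operatorname{int}\mathbb K$ for some $\bar\lambda$, then $L^*$ is attained by a pair of points and is the smallest Lipschitz constant of $\nabla d$, for every $y\in\mathbb Y$.

*Proof:* (i) For $x=P\xi$ we have $\|Ax\|^2\le\|AP\|^2\|\xi\|^2\le L_P\,x^THx$. So $L_P$ satisfies (4), whence $L_P\ge L^*$. Equality holds for $P=H^{-1/2}$.

(ii) At an interior minimizer, $Hz(\bar\lambda)+g+A^T\bar\lambda=0$. Let $h\ne0$ be an eigenvector of $AH^{-1}A^T$ for its largest eigenvalue $L^*$, so short that $w=z(\bar\lambda)-H^{-1}A^Th$ lies in $\mathbb K$. Then $Hw+g+A^T(\bar\lambda+h)=0$, so $w=z(\bar\lambda+h)$. Therefore $s(\bar\lambda+h)-s(\bar\lambda)=-L^*h$. ∎

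### B. A Bound on the Lagrange Multipliers

For the rest of the paper we add the hypotheses of [1, Thm. 7].

*Assumption 3:* The map $b$ is affine, and $\Lambda^*(y)$ is bounded for every $y\in\mathbb Y$.

By (7), $b(y)$ lies in the compact convex set $A\mathbb K$ for $y\in\mathbb Y$, and hence for $y\in\operatorname{conv}\mathbb Y$. For these $y$ let

$$r(y)\triangleq\max\{r\ge0\mid\mathbb B[b(y);r]\subseteq A\mathbb K\}.$$

Define also

$$\begin{aligned}
\bar v&\triangleq\sigma_{\mathbb K}(g)+\sigma_{\mathbb K}(-g)+\tfrac14\max_{w\in\mathbb K}w^THw,\\
\bar v_{\max}&\triangleq\sigma_{\mathbb K}(g)+\sigma_{\mathbb K}(-g)+\max_{w\in\mathbb K}\sigma_{\mathbb K}(Hw).
\end{aligned}$$

The second constant is the one in [1]. Since $w^THw\le\sigma_{\mathbb K}(Hw)$, we have $\bar v\le\bar v_{\max}$.

*Theorem 3:* For every $y\in\mathbb Y$ and every $\lambda^*\in\Lambda^*(y)$,

$$r(y)\,\|\lambda^*\|\le\max_{w\in\mathbb K}\,(Hz^*+g)^T(w-z^*)\le\bar v.\tag{10}$$

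The function $r$ is concave, and $r_{\min}\triangleq\min_{y\in\mathbb Y}r(y)$ is positive. Hence

$$\Delta_d\le\bar v/r_{\min}\le\bar v_{\max}/r_{\min}<\infty .$$

*Proof:* If $\lambda^*=0$, the first inequality in (10) follows by taking $w=z^*$. Otherwise choose $w\in\mathbb K$ with $Aw=b-r(y)\lambda^*/\|\lambda^*\|$. Because $Az^*=b$, inequality (3) at $\lambda^*$ reads

$$r(y)\|\lambda^*\|\le(Hz^*+g)^T(w-z^*).$$

The second inequality in (10) follows from $g^T(w-z^*)\le\sigma_{\mathbb K}(g)+\sigma_{\mathbb K}(-g)$ and

$$z^{*T}H(w-z^*)=\tfrac14w^THw-\big(z^*-\tfrac12w\big)^TH\big(z^*-\tfrac12w\big).$$

A convex combination of two balls in $A\mathbb K$ is a ball in $A\mathbb K$, whose center and radius are the corresponding combinations. As $b$ is affine, $r$ is concave.

Finally, suppose that $b(y)\notin\operatorname{int}A\mathbb K$ for some $y\in\mathbb Y$. A convex set has a supporting hyperplane at each boundary point [16, §2.5.2], so there is $h\neq0$ with $h^T(Aw-b(y))\ge0$ for all $w\in\mathbb K$. By (2), $d(\lambda^*+\tau h)\ge d(\lambda^*)$ for all $\tau\ge0$, contrary to Assumption 3. Thus $r(y)>0$ on $\mathbb Y$. Being the distance from $b(y)$ to the complement of $A\mathbb K$, the function $r$ is continuous, so its minimum over the compact set $\mathbb Y$ is positive. ∎

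*Remark 2:* The Cauchy–Schwarz inequality gives $\max_{w\in\mathbb K}\sigma_{\mathbb K}(Hw)=\max_{w\in\mathbb K}w^THw$. So $\bar v=\bar v_{\max}/4$ when $g=0$. The factor $\frac14$ cannot be lowered. Indeed, take $H=A=1$, $g=0$, $\mathbb K=[-1,1]$, $b(y)=y$ and $\mathbb Y=[-\frac12,\frac12]$. Then $\lambda^*=-y$ and $r_{\min}=\frac12$, so $\Delta_d=\frac12=\bar v/r_{\min}$.

### The Case of Polytopic Sets

Let $\mathbb K$ and $\mathbb Y$ be polytopes, and let $\mathbb V_{\mathbb Y}$ be the vertex set of $\mathbb Y$. Let $A^\dagger$ be the pseudo-inverse of $A$, and let the columns of $N_A$ form a basis of its nullspace. Given $\hat z(y)\in\operatorname{int}\mathbb K$ with $A\hat z(y)=b(y)$, choose, as in [1, Thm. 8], matrices $C(y)$ and $D(y)$ such that

$$\hat z(y)+A^\dagger u+N_A\xi\in\mathbb K\iff C(y)u+D(y)\xi\le\mathbf 1.\tag{11}$$

For instance, if $\mathbb K=\{z\mid Fz\le\phi\}$ and $F$ has no zero row, divide the $j$th row of $[FA^\dagger,\ FN_A]$ by the slack $\phi_j-F_j\hat z(y)$. Since $\mathbb K$ is bounded, $C(y)\ne0$. In terms of the rows $C(y)_j$, put

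$$\tilde r(y)\triangleq\big(\max_j\|C(y)_j\|\big)^{-1}.$$

*Theorem 4:* Whenever $\hat z(y)$ is given, $r(y)\ge\tilde r(y)$. If it is given at every vertex of $\mathbb Y$, then

$$r_{\min}=\min_{y\in\mathbb V_{\mathbb Y}}r(y)\ \ge\ \tilde r_{\min}\triangleq\min_{y\in\mathbb V_{\mathbb Y}}\tilde r(y),$$

and $\Delta_d\le\bar v/\tilde r_{\min}\le\bar v_{\max}/\tilde r_{\min}$.

*Proof:* If $\|u\|\le\tilde r(y)$, then $C(y)u\le\mathbf 1$. Taking $\xi=0$ in (11) shows that $\hat z(y)+A^\dagger u\in\mathbb K$, and $A$ maps this point to $b(y)+u$. Hence $r(y)\ge\tilde r(y)$. The rest follows from Theorem 3, because a concave function on a polytope attains its minimum at a vertex. ∎

Combining Theorems 1 and 4 gives the computable certificate.

*Corollary 1:* Let Assumptions 1–3 hold, let $\mathbb K$ and $\mathbb Y$ be polytopes, and let $\hat z(y)$ be given at every vertex of $\mathbb Y$. For Algorithm 1 with $L=L^*$ and $\lambda_0=0$, a lower iteration bound is

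$$\max\left\{\left\lceil\frac{2\,\|AH^{-1/2}\|\;\bar v}{\sqrt\epsilon\;\tilde r_{\min}}-2\right\rceil,\ 0\right\}.\tag{12}$$

## V. CONSEQUENCES FOR MPC

In the regulation problem of [1, Sec. V], the vector $z$ stacks the predicted states and inputs, $H$ is block diagonal with the positive definite weights as its blocks, and $g=0$. The equations $Az=b(y)$ express the dynamics and the initial state $y$, so $A$ has full row rank and $b$ is linear.

If the origin is interior to all constraint sets, then $z(0)=0\in\operatorname{int}\mathbb K$, and $L^*$ is tight by Theorem 2. Under the hypotheses of Corollary 1, certification takes three steps:

1. Compute $\|AH^{-1/2}\|$.
2. Compute $\bar v$ or an upper bound on it. For diagonal $H$ and a box $\mathbb K=\{z\mid\underline z\le z\le\overline z\}$, it equals $\frac14\sum_jH_{jj}\max\{\underline z_j^2,\overline z_j^2\}$.
3. Compute $\tilde r(y)$ at the vertices of $\mathbb Y$ and evaluate (12).

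With the same points $\hat z(y)$, Remark 2 shows that the leading term of (12) is at most a quarter of the one in [1]. This by-product does not close the gap of more than three orders of magnitude that [1] reports between certified and observed iteration counts.

## REFERENCES

[1] S. Richter, M. Morari and C. N. Jones, "Towards computational complexity certification for constrained MPC based on Lagrange relaxation and the fast gradient method," *Proc. IEEE Conf. on Decision and Control*, 2011, pp. 5223–5229.

[2] S. Richter, C. N. Jones and M. Morari, "Certification aspects of the fast gradient method for solving the dual of parametric convex programs," *Math. Methods Oper. Res.*, vol. 77, 2013.

[3] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, pp. 127–152, 2005.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Springer, 2004.

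[5] O. Devolder, F. Glineur and Y. Nesterov, "Double smoothing technique for large-scale linearly constrained convex optimization," *SIAM J. Optim.*, vol. 22, pp. 702–727, 2012 (earlier version: CORE report, 2011).

[6] P. Giselsson, "Improving fast dual ascent for MPC – Part II: The embedded case," arXiv:1312.3013.

[7] I. Necoara and A. Patrascu, "Iteration complexity analysis of dual first order methods for conic convex programming," arXiv:1409.1462.

[8] X. Zhou, "On the Fenchel duality between strong convexity and Lipschitz continuous gradient," arXiv:1803.06573.

[9] O. Devolder, F. Glineur and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, pp. 37–75, 2014.

[10] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, pp. 372–376, 1983.

[11] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

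[12] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581.

[13] J. Liu, "A concise Lyapunov analysis of Nesterov's accelerated gradient method," arXiv:2502.17373.

[14] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor, "Finding simple proofs for first-order optimization," arXiv:2607.08753.

[15] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, pp. 1757–1780, 2009.

[16] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
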